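\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Greedy}{\mathrm{Greedy}}

\title{Private Decomposable Submodular Maximization\\ with a Single Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaturvedi, Nguyen and Zakynthinou proved that a sum of bounded submodular functions can be maximized over a matroid under $(\eps,\delta)$-differential privacy, with additive error nearly linear in the rank. The approximation factor is $1-1/e-O(\eta)$ for monotone functions and $1/e-O(\eta)$ in general.

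We give one short proof of both statements. We subsample the agents, add one random linear function to the objective, and run a deterministic greedy algorithm. Along any fixed run, an agent can be replaced by a linear function of $\ell_1$-norm at most $2$, and the noise hides this function. No privacy loss has to be tracked across rounds. The proof gives $\delta=0$, which in the non-monotone case answers a question of Ghazi, Kamath, Kumar, Manurangsi and Sealfon.
\end{abstract}

\section{Introduction}

A set function is submodular when the gain from adding an element can only shrink as the set grows. In welfare maximization and data summarization, the objective is often \emph{decomposable}: it is a sum $f=\sum_{I\in D}f_I$, where $f_I$ is the submodular valuation of agent $I$. One wants a feasible set of high value that reveals little about any one valuation, in the sense of differential privacy (DP)~\cite{DMNS06}.

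A greedy algorithm consults the data at every step, so generic composition theorems lose a factor that grows with the number of steps. Gupta et al.~\cite{GLMRT10} avoided this loss for monotone decomposable functions under a cardinality constraint. Chaturvedi, Nguyen and Zakynthinou~\cite{CNZ21} avoided it for all matroids and for non-monotone functions, while keeping the approximation factors of the continuous greedy method. This paper gives a simpler proof of their theorem.

\subsection{Our contributions}

The input is a set $D$ of agents with submodular functions $f_I:2^{\N}\to[0,\lambda]$, where $|\N|=n$, and a public matroid on $\N$ of rank $r$. Let $\OPT$ be an independent set maximizing $f$. Put
\[
\kappa=1-1/e\quad\text{if $f$ is monotone},\qquad \kappa=1/e\quad\text{otherwise}.
\]

\begin{theorem}[Informal]\label{th:intro}
For $\eps,\eta\in(0,1]$ there is an efficient $(\eps,0)$-DP algorithm that returns an independent set $S$ such that, for every $\gamma\in(0,1]$, with probability at least $1-\gamma$,
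\[
\E[f(S)]\ \ge\ (\kappa-O(\eta))f(\OPT)-O\Big(\frac{\lambda r}{\eta\eps}\log\frac{n}{\eta\gamma}\Big).
\]
\end{theorem}

As in~\cite{CNZ21}, the probability refers to the computation of a fractional solution and the expectation to its rounding. Theorem~\ref{th:intro} implies both main theorems of that paper (Theorems~1.1 and~1.2 there). It also removes their factor $\log(1/\delta)$ and needs fewer oracle calls; see Table~\ref{tab}.\footnote{In~\cite{CNZ21} the factor $\log(1/\delta)$ abbreviates a positive constant plus $\log(1/\delta)$, so the implication holds for every $\delta$.} The only substantial results we use without proof are swap rounding and Bernstein's inequality.

We count oracle calls per agent, so that evaluating $f$ once costs one call. Like the algorithm of Ghazi et al.~\cite{GKKMS24}, ours queries the input functions $f_I$ separately. The algorithms of~\cite{CNZ21} query only their sum.

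\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
 & Objective & Privacy & Additive error & Oracle calls\\
\midrule
\cite{CNZ21} & monotone & $(\eps,\delta)$ & $\frac{\lambda r}{\eta\eps}\log\frac{nr}{\eta\gamma}\log\frac1\delta$ & $nr^3\eta^{-5}\log\frac n\gamma$\\
\cite{CNZ21} & non-monotone & $(\eps,\delta)$ & $\frac{\lambda r}{\eta\eps}\log\frac{nr}{\eta\gamma}\log\frac1\delta$ & $nr^4\eta^{-8}\log\frac n\gamma$\\
\cite{GKKMS24} & monotone & $(\eps,0)$ & $\frac{\lambda r}{\eta\eps}\log\frac{n}{\eta\gamma}$ & polynomial\\
This work & both & $(\eps,0)$ & $\frac{\lambda r}{\eta\eps}\log\frac{n}{\eta\gamma}$ & $nr^3\eta^{-4}$\\
\bottomrule
\end{tabular}
\caption{Private algorithms with factor $\kappa-O(\eta)$ over a matroid, up to constants.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Submodular maximization}
The factor $1-1/e$ for matroids comes from the continuous greedy algorithm of Calinescu et al.~\cite{CCPV11}. The factor $1/e$ comes from its measured variant, due to Feldman, Naor and Schwartz~\cite{FNS11}. We use the measured update in both cases and move one coordinate at a time, as in~\cite{BV14,CNZ21}. Our utility analysis is a compact form of the argument in these papers.

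\paragraph{Private submodular maximization}
Objectives that are only assumed to have low sensitivity are treated in~\cite{MBKK17,RY20}. For decomposable objectives, the algorithms of~\cite{GLMRT10,CNZ21} make each greedy choice with the exponential mechanism~\cite{MT07}. Their privacy loss is controlled by a sum of \emph{expected} marginal gains of one agent. A tail bound for an adaptive random process, proved by backward induction, compares this sum with the \emph{realized} gains. In~\cite{CNZ21} there are two algorithms, each with its own estimation, utility and privacy analysis.

The closest work, and the simplest earlier treatment we know, is that of Ghazi et al.~\cite{GKKMS24}. They observe that a \emph{one-sided} guarantee is enough: if adding an agent raises the probability of each outcome by at most a constant factor, then subsampling the agents gives pure DP. They verify this for the monotone algorithm of~\cite{CNZ21} by a short calculation, which replaces the tail bound. The calculation requires that adding an agent never lowers a score. This fails when marginal gains can be negative, and they leave pure DP for non-monotone functions as an open question~\cite[Section~6]{GKKMS24}. For the non-monotone theorem, the only earlier proof we know is the original one.

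\subsection{Techniques}

We take the subsampling step from~\cite{GKKMS24}. What is new is the way we obtain the one-sided guarantee. We draw the noise \emph{once}, as a random linear function added to the objective.

Fix a run of a greedy algorithm, and list the ground set with the chosen elements first, in the order they were chosen. Let $c$ be the vector of one agent's successive marginal gains along this list, and replace the agent by the linear function $c$. At each step the winner keeps its score, and by submodularity no loser's score goes up. So the run does not change. Since $\|c\|_1\le2$, Laplace noise of constant scale hides $c$. Negative marginal gains cause no trouble: an element may lose many times, but its noise is shifted only once.

To use this argument, we view measured continuous greedy as a discrete greedy algorithm on copies of the elements, with one copy for each increase of a coordinate. As in~\cite{CNZ21}, the samples that estimate the multilinear extension are fixed in advance. The estimate is then an exactly submodular function of the set of copies.

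Several ingredients are classical. The vector $c$ is Edmonds' greedy vector~\cite{Edm70}. Bounds on its norm appear in~\cite{JB11,HK12} and in~\cite[Section~4.3]{CNZ21}. Linear noise drawn once is used in objective perturbation for convex problems~\cite{CMS11} and in one-shot top-$k$ selection~\cite{DSZ15}. Selecting among copies by random labels resembles the TabularGreedy algorithm~\cite{SGK09}.

\section{Preliminaries}

We assume $n\ge2$ and $r\ge1$, and we rescale so that $\lambda=1$. Logarithms are natural, $\one_S$ is the indicator vector of $S$, and $\vee$ is the coordinatewise maximum. For a set function $g$, put $g(a\mid X)=g(X\cup\{a\})-g(X)$. We identify a vector $c$ with the linear set function $c(X)=\sum_{a\in X}c_a$.

\subsection{Submodular functions}

\begin{definition}
A set function $g$ is \emph{submodular} if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$ for all $X,Y$. Equivalently, $g(a\mid X)\ge g(a\mid Y)$ whenever $X\subseteq Y$ and $a\notin Y$.
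\end{definition}

Given an ordering $a_1,\dots,a_N$ of the ground set, with prefixes $A_i=\{a_1,\dots,a_i\}$, the \emph{greedy vector} $c$ of $g$ has coordinates $c_{a_i}=g(a_i\mid A_{i-1})$.

\begin{lemma}\label{lem:vector}
A greedy vector $c$ of a submodular function $g$ satisfies $c(X)\le g(X)-g(\emptyset)$ for all $X$. If $g$ takes values in $[0,1]$, then $\|c\|_1\le2$.
\end{lemma}
\begin{proof}
Sum $c_{a_i}\le g(a_i\mid X\cap A_{i-1})$ over $a_i\in X$. The right side telescopes, giving the first claim. For the second, take $X=\{a:c_a>0\}$. Since $c(A_N)=g(A_N)-g(\emptyset)$,
\[
\|c\|_1=2c(X)-c(A_N)\le 2g(X)-g(\emptyset)-g(A_N)\le2.\qedhere
\]
\end{proof}

For $y\in[0,1]^{\N}$, let $R(y)$ include each $u$ independently with probability $y_u$. The \emph{multilinear extension} of $f$ is $F(y)=\E[f(R(y))]$. The next lemma collects standard facts from the analysis of measured continuous greedy~\cite{FNS11}.

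\begin{lemma}\label{lem:multi}
Let $f\ge0$ be submodular, and put $w_u(y)=F(y\vee\one_{\{u\}})-F(y)$.
\begin{enumerate}
\item[(i)] Increasing $y_u$ by $\eta(1-y_u)$ changes $F$ by $\eta\,w_u(y)$.
\item[(ii)] If $y\le y'$, then $w_u(y')\le\max\{0,w_u(y)\}$.
\item[(iii)] For $O\subseteq\N$, the quantity $F(y)+\sum_{u\in O}w_u(y)$ is at least $(1-\|y\|_\infty)f(O)$. If $f$ is monotone, it is at least $f(O)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $F$ is affine in $y_u$, we have $w_u(y)=(1-y_u)\,\partial_uF(y)$, which gives (i). Both $1-y_u\ge0$ and $\partial_uF(y)=\E[f(u\mid R(y)\setminus\{u\})]$ are non-increasing in $y$, which gives (ii).

For (iii), let $g(R)=f(R\cup O)$. Submodularity gives $f(R)+\sum_{u\in O}f(u\mid R)\ge g(R)$, so the quantity is at least $\E[g(R(y))]$. This settles the monotone case. In general, number $\N$ so that $y_1\ge\dots\ge y_n$, put $y_{n+1}=0$, and let $c$ be the greedy vector of the submodular function $g$ in this order. By Lemma~\ref{lem:vector},
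\[
\E[g(R(y))]\ge g(\emptyset)+\sum_{i=1}^n y_ic_i=(1-y_1)g(\emptyset)+\sum_{i=1}^n(y_i-y_{i+1})g(A_i)\ge(1-y_1)f(O).\qedhere
\]
\end{proof}

\subsection{Matroid constraints}

A \emph{matroid} $\M=(\N,\I)$ is a nonempty family $\I$ of \emph{independent} sets that is closed under taking subsets and satisfies the exchange axiom: if $A,B\in\I$ and $|A|>|B|$, then $B\cup\{u\}\in\I$ for some $u\in A\setminus B$. Its rank $r$ is the largest size of an independent set. The polytope $P(\M)$ is the convex hull of $\{\one_S:S\in\I\}$. It is closed under decreasing coordinates toward $0$.

\begin{lemma}[Swap rounding, {\cite[Theorem II.1]{CVZ10}}]\label{lem:round}
There is a randomized polynomial-time procedure that, given only $\M$ and $y\in P(\M)$, returns $S\in\I$ such that $\E[f(S)]\ge F(y)$ for every submodular $f$. In particular, $F(y)\le\max_{S\in\I}f(S)$.
\end{lemma}

\subsection{Differential Privacy}

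Two sets of agents are \emph{neighbors} if one arises from the other by adding, removing or replacing an agent.

\begin{definition}[\cite{DMNS06}]
An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal A(D)\in W]\le e^{\eps}\Pr[\mathcal A(D')\in W]+\delta$ for all neighbors $D,D'$ and all sets $W$ of outputs.
\end{definition}

Processing the output without further access to the agents preserves this property.

\subsection{Concentration inequalities}

\begin{lemma}\label{lem:conc}
Let $Y$ be a sum of independent $[0,1]$-valued variables, and let $\mu=\E[Y]$. For $\alpha\in(0,1]$ and $q>0$,
\[
\Pr\big[\,|Y-\mu|>\alpha\mu+3q/\alpha\,\big]\le2e^{-q}.
\]
\end{lemma}
\begin{proof}
The variance of $Y$ is at most $\mu$, so Bernstein's inequality gives $\Pr[|Y-\mu|>d]\le2e^{-d^2/(2\mu+d)}$. For $d=\alpha\mu+3q/\alpha$ we have $2\mu+d\le3d/\alpha$, and hence $d^2/(2\mu+d)\ge\alpha d/3\ge q$.
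\end{proof}

\section{Monotone and Non-monotone Decomposable Submodular Maximization}

Let $T=\lceil1/\eta\rceil$. Decreasing $\eta$ by a factor of at most $2$, we assume $\eta=1/T$.

The algorithm works on the set of \emph{copies} $\C=\N\times\{1,\dots,T\}$, where $(u,k)$ stands for the $k$-th increase of coordinate $u$. A set $X\subseteq\C$ represents the point $y(X)$ with coordinates
\[
y(X)_u=\sum_{k:\,(u,k)\in X}\eta(1-\eta)^{k-1}.
\]
A \emph{random labeling} $\ell$ gives each $u\in\N$ an independent label, with $\Pr[\ell(u)=k]=\eta(1-\eta)^{k-1}$ for all integers $k\ge1$. The set $R_\ell(X)=\{u:(u,\ell(u))\in X\}$ is then distributed as $R(y(X))$. Each agent $I$ gets its own $s$ independent labelings $\ell_{I,1},\dots,\ell_{I,s}$, and we define
\begin{equation}\label{eq:G}
G_I(X)=\frac1s\sum_{j=1}^s f_I\big(R_{\ell_{I,j}}(X)\big).
\end{equation}
Each map $R_\ell$ preserves unions and intersections. Hence, for every choice of labelings, \emph{$G_I$ is a submodular function on $\C$ with values in $[0,1]$}.

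\begin{algorithm}[H]
\caption{\textsc{Perturbed Greedy}}\label{alg}
\begin{algorithmic}[1]
\State Form $\hat D$ by keeping each agent of $D$ independently with probability $p=\eps/4$.\label{l:first}
\State Let $G=\sum_{I\in\hat D}G_I$, with $G_I$ drawn as in~\eqref{eq:G} for $s=r^2T^3$.
\State Draw $Z\in\mathbb R^{\C}$ with density proportional to $e^{-\|z\|_1/2}$, and let $H=G+Z$.\label{l:noise}
\State $X\gets\emptyset$.\label{l:start}
\For{rounds $t=1,\dots,T$}
  \State $B\gets\emptyset$.
  \For{steps $i=1,\dots,r$}
    \State For each $u\notin B$ with $B\cup\{u\}\in\I$, the first copy of $u$ outside $X$ is a \emph{candidate}.
    \If{some candidate $a$ has positive \emph{score} $H(a\mid X)$}
      \State Add the candidate of highest score to $X$, and add its element to $B$.\label{l:end}
    \EndIf
  \EndFor
\EndFor
\State \Return the swap rounding $S$ of $y(X)$.
\end{algorithmic}
\end{algorithm}

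Ties are broken by a fixed order on $\C$. A step that adds nothing is a \emph{pass}, and we give it score $0$.

\begin{theorem}\label{th:main}
Let $f=\sum_{I\in D}f_I$ with each $f_I:2^{\N}\to[0,1]$ submodular, let $\M$ be a matroid of rank $r$, and let $\eps,\gamma\in(0,1]$ and $\eta=1/T$. Algorithm~\ref{alg} is $(\eps,0)$-DP and returns a set $S\in\I$. With probability at least $1-\gamma$ over lines~\ref{l:first}--\ref{l:noise}, the expectation over the rounding satisfies
\begin{equation}\label{eq:main}
\E[f(S)]\ \ge\ (\kappa-7\eta)f(\OPT)-\frac{88\,r}{\eta\eps}\log\frac{5(n+1)}{\eta\gamma}.
\end{equation}
The algorithm makes $O(nr^3/\eta^4)$ oracle calls to each $f_I$.
\end{theorem}

There are $rT$ steps, each evaluating $H$ on at most $n+1$ sets at a cost of $s$ calls per set. This gives the oracle bound. Utility and privacy are Theorems~\ref{th:utility} and~\ref{th:privacy} below.

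We first record how $y=y(X)$ evolves. An element is picked at most once per round, so it never runs out of copies. After $k$ picks of $u$ we have $y_u=1-(1-\eta)^k$, and the next pick adds $\eta(1-y_u)$. Call $X$ \emph{reachable} if it can occur when each step may pass or take any candidate, regardless of scores. There are at most $(n+1)^{rT}$ reachable sets. For each of them, $y(X)$ is coordinatewise at most the average of the $T$ vectors $\one_B$ built in the rounds, so $y(X)\in P(\M)$.

\subsection{Function Estimation}

Let $\hat f=\sum_{I\in\hat D}f_I$, with multilinear extension $\hat F$. Put
\[
V=f(\OPT),\qquad \hat V=\max_{A\in\I}\hat f(A),\qquad L=\log\frac{5(n+1)T}{\gamma}.
\]

\begin{lemma}\label{lem:est}
With probability at least $1-\gamma$, all of the following hold:
\begin{align}
|Z_a|&\le2L &&\text{for all }a\in\C,\label{eq:e1}\\
|G(X)-\hat F(y(X))|&\le \hat V/(rT^2)+3L &&\text{for all reachable }X,\label{eq:e2}\\
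|\hat f(A)-pf(A)|&\le\eta pV+3rTL &&\text{for all }A\in\I.\label{eq:e3}
\end{align}
\end{lemma}
\begin{proof}
Each of the $nT$ inequalities in~\eqref{eq:e1} fails with probability $e^{-L}$. For~\eqref{eq:e2}, condition on $\hat D$. Then $sG(X)$ is a sum of independent $[0,1]$-valued variables. Its mean is $s\hat F(y(X))$, which is at most $s\hat V$ by Lemma~\ref{lem:round}. Apply Lemma~\ref{lem:conc} with $\alpha=1/(rT^2)$ and $q=rTL$, and divide by $s$. For~\eqref{eq:e3}, apply the same lemma to $\hat f(A)$, whose mean is $pf(A)\le pV$, with $\alpha=\eta$ and $q=rL$. Since $|\I|\le(n+1)^r$, the total failure probability is at most
\[
nTe^{-L}+2(n+1)^{rT}e^{-rTL}+2(n+1)^re^{-rL}\le\gamma.\qedhere
\]
\end{proof}

\subsection{Utility Analysis}

\begin{theorem}\label{th:utility}
If \eqref{eq:e1}--\eqref{eq:e3} hold, then so does~\eqref{eq:main}.
\end{theorem}
\begin{proof}
Assume $7\eta<\kappa$, since otherwise there is nothing to prove. Define $w_u$ as in Lemma~\ref{lem:multi}, for the function $\hat f$. Taking the candidate copy of $u$ changes $\hat F$ by $\eta\,w_u(y)$, where $y$ is the current point. By~\eqref{eq:e1} and~\eqref{eq:e2}, the score of this candidate differs from $\eta\,w_u(y)$ by at most
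\[
\xi=2\hat V/(rT^2)+8L.
\]

Let $O\in\I$ attain $\hat V$, and let $y^t$ be the point after round $t$, with $y^0=0$. Fix $t$, and let $B_i$ be the set $B$ after step $i$ of this round. We name the elements of $O$ in reverse order, $o_{|O|},\dots,o_1$. When $i$ elements remain unnamed, they form an independent set larger than $B_{i-1}$. By the exchange axiom, one of them has a candidate copy at step $i$, and we call it $o_i$.

Let $y$ be the point before step $i\le|O|$. The choice made in this step has score at least $0$, and at least the score of the copy of $o_i$. So the step changes $\hat F$ by at least
\[
\eta\max\{0,w_{o_i}(y)\}-2\xi\ \ge\ \eta\,w_{o_i}(y^t)-2\xi,
\]
using Lemma~\ref{lem:multi}(ii). Each step $i>|O|$ changes $\hat F$ by at least $-\xi$. Let $\rho=1$ if all the $f_I$ are monotone, and $\rho=1-\eta$ otherwise. Summing over the round, and applying Lemma~\ref{lem:multi}(iii) with $\|y^t\|_\infty\le1-(1-\eta)^t$, we get
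\[
\hat F(y^t)-\hat F(y^{t-1})\ \ge\ \eta\big(\rho^t\hat V-\hat F(y^t)\big)-2r\xi .
\]
(As in~\cite[Section~3]{CNZ21}, a decomposable function is called monotone when its summands are. Thus $\rho=1$ is the case $\kappa=1-1/e$.) Since $\hat F\ge0$ and $1-\eta\le1/(1+\eta)\le1$, it follows that $\hat F(y^t)\ge(1-\eta)\big(\hat F(y^{t-1})+\eta\rho^t\hat V\big)-2r\xi$. Iterating,
\[
\hat F(y^T)\ \ge\ \Big(\eta\sum_{t=1}^T(1-\eta)^{T-t+1}\rho^t\Big)\hat V-2rT\xi .
\]
The coefficient of $\hat V$ is $(1-\eta)(1-(1-\eta)^T)$ for $\rho=1$, and $(1-\eta)^{T+1}$ for $\rho=1-\eta$. In both cases it is at least $\kappa-\eta$, because $(1-\eta)^T\le1/e\le(1-\eta)^{T-1}$. Substituting $\xi$ gives
\[
\hat F(y^T)\ \ge\ (\kappa-5\eta)\hat V-16rTL .
\]

It remains to return from $\hat f$ to $f$. Let $\Delta=\eta pV+3rTL$. By~\eqref{eq:e3}, we have $\hat V\ge pV-\Delta$ and $pf(S)\ge\hat f(S)-\Delta$. Lemma~\ref{lem:round} now yields
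\[
p\,\E[f(S)]\ \ge\ \hat F(y^T)-\Delta\ \ge\ (\kappa-5\eta)pV-2\Delta-16rTL\ =\ (\kappa-7\eta)pV-22rTL .
\]
Dividing by $p=\eps/4$ proves~\eqref{eq:main}.
\end{proof}

\subsection{Privacy Analysis}

Lines~\ref{l:start}--\ref{l:end} are deterministic and make sense for any set function $H$ on $\C$. Let $\Greedy(H)$ be their \emph{transcript}, the list of all $rT$ picks and passes. The candidates at each step depend only on the matroid and the earlier entries of the transcript.

\begin{lemma}\label{lem:key}
Let $h:2^{\C}\to\mathbb R$ be arbitrary, let $g:2^{\C}\to[0,1]$ be submodular, and draw $Z$ as in line~\ref{l:noise}. For every transcript $U$,
\[
\Pr[\Greedy(h+g+Z)=U]\ \le\ e\cdot\Pr[\Greedy(h+Z)=U].
\]
\end{lemma}
\begin{proof}
Order $\C$ so that the copies picked in $U$ come first, in the order they are picked. Let $c$ be the greedy vector of $g$ in this order. It depends on $g$ and $U$, but not on $Z$. We claim that
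\[
\Greedy(h+g+Z)=U\quad\Longrightarrow\quad\Greedy(h+c+Z)=U.
\]
Suppose both runs have followed $U$ up to some step. The current set $X$ is then a prefix of the order. By submodularity, $c_a\le g(a\mid X)$ for every $a\notin X$, with equality if $a$ is the next copy picked in $U$. So replacing $g$ by $c$ raises no score, and it preserves the score of the winner if there is one. The winner still wins, and a pass remains a pass. The claim follows by induction.

By Lemma~\ref{lem:vector}, $\|c\|_1\le2$. Hence the density of $c+Z$ is everywhere at most $e^{\|c\|_1/2}\le e$ times the density of $Z$, which finishes the proof.
\end{proof}

The last step is the subsampling argument of~\cite[Lemma~3.1]{GKKMS24}, which we include in full.

\begin{theorem}\label{th:privacy}
Algorithm~\ref{alg} is $(\eps,0)$-DP.
\end{theorem}
\begin{proof}
The output is computed from the transcript and the matroid alone. So it suffices to fix a transcript $U$ and compare its probabilities $\pi(D)$ on neighboring inputs $D$.

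Let $D=D_0\cup\{I\}$. Conditioned on dropping $I$, the probability of $U$ is $\pi(D_0)$. Conditioned on keeping $I$, it is at most $e\,\pi(D_0)$. To see this, fix $\hat D$ and all labelings, apply Lemma~\ref{lem:key} with $g=G_I$ and $h=G-G_I$, and average. Therefore
\[
(1-p)\,\pi(D_0)\ \le\ \pi(D)\ \le\ (1-p+ep)\,\pi(D_0).
\]
These bounds also hold for $D=D_0$. Given neighbors $D$ and $D'$, let $D_0$ consist of their common agents. Since $p=\eps/4\le1/4$,
\[
\pi(D)\ \le\ \Big(1+\frac{ep}{1-p}\Big)\pi(D')\ \le\ \Big(1+\frac{e\,\eps}{3}\Big)\pi(D')\ \le\ e^{\eps}\,\pi(D').\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BV14} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.

\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6), 2011.

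\bibitem{CNZ21} A.~Chaturvedi, H.~L.~Nguyen, and L.~Zakynthinou. Differentially private decomposable submodular maximization. In \emph{AAAI}, 2021. Numbering follows arXiv:2005.14717.

\bibitem{CMS11} K.~Chaudhuri, C.~Monteleoni, and A.~D.~Sarwate. Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem{CVZ10} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \emph{FOCS}, 2010.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{DSZ15} C.~Dwork, W.~Su, and L.~Zhang. Private false discovery rate control. arXiv:1511.03803, 2015.

\bibitem{Edm70} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

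\bibitem{FNS11} M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{FOCS}, 2011.

\bibitem{GKKMS24} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In \emph{ICML}, 2024. arXiv:2405.18534.

\bibitem{GLMRT10} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. In \emph{SODA}, 2010.

\bibitem{HK12} E.~Hazan and S.~Kale. Online submodular minimization. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{JB11} S.~Jegelka and J.~Bilmes. Online submodular minimization for combinatorial structures. In \emph{ICML}, 2011.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{MBKK17} M.~Mitrovic, M.~Bun, A.~Krause, and A.~Karbasi. Differentially private submodular maximization: Data summarization in disguise. In \emph{ICML}, 2017.

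\bibitem{RY20} A.~Rafiey and Y.~Yoshida. Fast and private submodular and $k$-submodular functions maximization with matroid constraints. In \emph{ICML}, 2020. arXiv:2006.15744.

\bibitem{SGK09} M.~Streeter, D.~Golovin, and A.~Krause. Online learning of assignments. In \emph{NIPS}, 2009.

\end{thebibliography}
\end{document}
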